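# The Cost of Polynomial Time in Empirical Bayes Regression for Multi-tissue eQTL Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xue and Li (2022) share information across $m$ tissues by giving the effects of $p$ cis-SNPs a prior with a point mass at zero and a Gaussian component of unknown mean. The oracle Bayes rule has a closed form. We ask how closely it can be approached in polynomial time. When $p$ grows like a power of $m$ below one, exhaustive likelihood maximization has regret at most $p/m$, up to logarithms. We construct a polynomial-time estimator with regret at most $(1+o(1))\sqrt{p/(em)}$, uniformly over the prior parameters. We prove that every polynomial estimator of degree at most $p/\log^4m$ has worst-case regret at least $(1-o(1))\sqrt{p/(em)}$. Under the bipartite planted clique conjecture, no polynomial-time estimator improves this rate by more than a polylogarithmic factor. This includes the EM algorithm with any efficient initialization.

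**Keywords:** Bayes risk; Computational lower bound; EM algorithm; Message passing; Mixture model; Regret.

## 1. Introduction

Multi-tissue studies of expression quantitative trait loci (eQTLs) gain accuracy because tissues share genetic effects. Flutre et al. (2013) and Li et al. (2018) model this sharing one SNP at a time. Xue and Li (2022) treat all cis-SNPs of a gene jointly. In their model, a tissue is either inactive or has an effect vector scattered around a mean common to the active tissues. They fit the prior by the EM algorithm, and show that the maximum likelihood plug-in rule converges to the oracle as the number of tissues grows. Chakraborty and Xue (2026) study related linear shrinkage rules. This leaves open how much of the oracle's gain an efficient algorithm can deliver.

The excess Bayes risk, or regret, is well understood in fixed dimension. Jiang and Zhang (2009), Saha and Guntuboyina (2020) and Soloff, Guntuboyina and Sen (2021) bound it for nonparametric maximum likelihood. Polyanskiy and Wu (2021) and Chen and Wu (2026) obtain sharp rates. In growing dimension, Wu and Zhou (2019) and Weinberger and Bresler (2021) show that EM is nearly optimal for parameter estimation in symmetric two-component Gaussian mixtures. These results might suggest that computation costs little for a two-component prior.

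Computational barriers are known, however, for submatrix detection (Ma and Wu, 2015), submatrix recovery (Schramm and Wein, 2022) and clustering (Even, Giraud and Verzelen, 2024). The work closest to ours concerns a planted submatrix with a constant, known signal. Following Deshpande and Montanari (2015), Hajek, Wu and Xu (2018) recover it by message passing when a signal-to-noise ratio exceeds $1/e$. Sohn and Wein (2025) prove the matching low-degree lower bound for square symmetric matrices. The number $e$ in our results comes from the same mechanism. Those results do not cover an arbitrary mean vector or an unknown prior variance, and they do not bound regret.

In this paper, we determine the regret that is computationally attainable in the model of Xue and Li. There are two main contributions. First, we give one polynomial-time estimator with regret at most $(1+o(1))\sqrt{p/(em)}$. It needs no separation between the components and no lower bound on their weights. Second, we show that polynomials cannot improve the constant, even at degree almost $p$. Under a standard conjecture, no efficient algorithm improves the rate beyond logarithms. To our knowledge, this is the first polynomial gap between statistical and computational rates of empirical Bayes regret. The oracle is explicit, so the whole difficulty lies in learning the prior.

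## 2. An empirical Bayes regression model and its regret

### 2.1 Empirical Bayes regression

For tissue $t=1,\dots,m$, let $Y^{(t)}=X\beta^{(t)}+\varepsilon^{(t)}$, where $X$ is an $n\times p$ genotype matrix of rank $p$ and $\varepsilon^{(t)}\sim N(0,\sigma^2I)$. We take $\sigma$ as known and rescale so that $\sigma=1$. Let $v_t\sim\mathrm{Bernoulli}(\tau)$ indicate that tissue $t$ is active. Then $\beta^{(t)}=0$ if $v_t=0$, and $\beta^{(t)}\sim N(\beta,\eta(X^TX)^{-1})$ if $v_t=1$, independently over tissues.

Multiply the least squares estimator $\hat\beta^{(t)}$, the effect $\beta^{(t)}$ and the shared mean $\beta$ by $(X^TX)^{1/2}$. Call the results $Z_t$, $\theta_t$ and $\mu$. By sufficiency, the model becomes
$$Z_t\mid\theta_t\sim N(\theta_t,I_p),\qquad \theta_t\mid v_t\sim N(v_t\mu,\ v_t\eta I_p).\tag{1}$$

Write $\vartheta=(\tau,\mu,\eta)$, $s=1+\eta$, $r=\|\mu\|$ and $k=\sum_tv_t$. Let $\varphi_0$ and $\varphi_1$ be the densities of $N(0,I)$ and $N(\mu,sI)$, and let $f_\vartheta=(1-\tau)\varphi_0+\tau\varphi_1$. The oracle estimator is the posterior mean
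$$\delta_\vartheta(z)=w(z)\,\frac{\mu+\eta z}{s}=z+\nabla\log f_\vartheta(z),\qquad w=\frac{\tau\varphi_1}{f_\vartheta}.\tag{2}$$

### 2.2 Regret

Let $Z$, $\theta$ and $\delta_\vartheta(Z)$ be the $m\times p$ matrices with one row per tissue. Matrix norms are Frobenius norms unless marked otherwise. The regret of an estimator $\hat\theta$ is
$$\mathcal R(\hat\theta,\vartheta)=\frac{E\|\hat\theta-\theta\|^2-E\|\delta_\vartheta(Z)-\theta\|^2}{m}=\frac{E\|\hat\theta-\delta_\vartheta(Z)\|^2}{m}.$$
This is the excess Bayes risk of Xue and Li with loss matrix $X^TX$, averaged over tissues. Throughout, $\kappa\in(0,1/2)$ is fixed, $m\to\infty$, and
$$m^\kappa\le p\le m^{1-\kappa},\qquad \Theta_m=\{\vartheta:0\le\tau\le1,\ \|\mu\|\le m,\ 0\le\eta\le m\}.$$

Put $L=\log m$ and $\omega=\sqrt{p/m}$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability decays faster than every power of $m$. Such statements, and all $o(\cdot)$ terms, are uniform over the parameters under discussion. The letters $c,C$ denote positive constants. Running time counts real arithmetic, elementary functions and Gaussian sampling at unit cost.

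## 3. Parameter estimation and a polynomial-time algorithm

We build a short list of candidates for $\mu$, maximize the likelihood over the list, and validate the result. Let $\mathbb G=m^{-3}\mathbb Z\cap[-m,m]$. Split the tissues into fixed batches $B_0,B_1,B_2$ with $|B_1|=|B_2|=\lfloor m/L\rfloor$.

**Step 1: directions.** Let $Z^0$ consist of the rows in $B_0$. Put
$$q_*=\sqrt L,\qquad J=\lceil(\log L)^2\rceil,\qquad \chi(y)=e^{\min(y,\,4q_*)}.$$
Start from $h_1=\mathbf 1$. For $j=1,\dots,J$, let $P_j$ be the projection onto $\mathrm{span}(h_1,\dots,h_j)$. Obtain $u_j$ by orthogonalizing $(Z^0)^Th_j$ against $u_1,\dots,u_{j-1}$ and normalizing. Branch over all $\alpha_j\in L^{-2}\mathbb Z\cap[-L,L]$, and set
$$x_j=P_j^\perp Z^0u_j,\qquad h_{j+1}=\chi\Big(\sum_{i\le j}\alpha_ix_i\Big)\quad\text{(entrywise)}.$$
A branch ends if the orthogonalization returns zero. Let $\mathcal U$ contain all vectors $\pm u_j$ and all normalized nonzero sums $\sum_{i\le j}\alpha_iu_i$. Its size is $L^{O(J)}=m^{o(1)}$.

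**Step 2: candidate means.** The list $\mathcal M$ contains the following vectors, for all feasible integers $1\le j,j'\le m$.

- (a) The vectors $0$ and $j^{-1}\sum_tZ_t$.
- (b) For each $t$, the average of the $j$ rows having the largest inner products with $Z_t$.
- (c) For $u\in\mathcal U$ and $g\in\mathbb G$, the vector $gu+(I-uu^T)\sum_{t\in T}Z_t/j'$. Here $T$ consists of the $j$ rows of $B_1$ with the largest $\langle u,Z_t\rangle$.
- (d) Divide the coordinates into two halves, as equal as possible. On each half, sum the $j$ rows of $B_1$ with the largest norms on the *other* half, and divide by $j'$. Concatenate the results, allowing different $(j,j')$ on the two halves.
- (e) For each nonzero $\mu'$ from (c) or (d), the average of the $j$ rows of $B_2$ with the largest $\langle\mu',Z_t\rangle$.

**Step 3: likelihood.** Round the members of $\mathcal M$ to $\mathbb G^p$. Let $\hat\vartheta$ maximize $\ell(\vartheta')=\sum_t\log f_{\vartheta'}(Z_t)$ over these means, over $\tau'\in\{0,1/m,\dots,1\}$, and over nonnegative $\eta'\in\mathbb G$. Put $\hat\theta(Z)=\delta_{\hat\vartheta}(Z)$.

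**Step 4: validation.** We use Gaussian data fission (Leiner et al., 2025). Let $\gamma^2=L/\sqrt{pm}$, draw an independent standard Gaussian matrix $W'$, and put
$$Z^+=Z+\gamma W',\qquad Z^-=Z-W'/\gamma,\qquad A=\sqrt{1+\gamma^2}\ \hat\theta\big(Z^+/\sqrt{1+\gamma^2}\big).$$
Let $\check\theta$ be whichever of $0$ and $A$ is closer to $Z^-$. The proposed estimator is
$$\tilde\theta=\begin{cases}\hat\theta(Z),&\|Z\|^2>mp(1+L^{-3}),\\ \check\theta,&\text{otherwise.}\end{cases}$$
Every step takes polynomial time and uses no knowledge of $\vartheta$.

## 4. Statistical properties

We first show that Step 3 works whenever its list contains one good candidate. For a list $\mathcal M$, let
$$\Gamma(\mathcal M)=\min_{\mu'\in\mathcal M}k\|\mu'-\mu\|^2/s.$$

**Proposition 1.** *For $\vartheta\in\Theta_m$, w.o.p., simultaneously for all finite nonempty lists $\mathcal M$, the output of Step 3 satisfies*
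$$\|\hat\theta(Z)-\delta_\vartheta(Z)\|^2\le CL^9\{\Gamma(\mathcal M)+pL\}.$$

Taking $\mathcal M=\mathbb G^p$ gives a benchmark, whose logarithms we have not optimized. Exhaustive search takes time $e^{O(p\log m)}$ and has
$$\sup_{\vartheta\in\Theta_m}\mathcal R\le CL^{10}p/m.\tag{3}$$
The next result describes the short list.

**Proposition 2.** *Fix $\epsilon\in(0,1)$. For large $m$, each $\vartheta\in\Theta_m$ satisfies at least one of the following.*

*(I) The list of Step 2 has $\Gamma(\mathcal M)\le\sqrt{pm}/L^{10}$ w.o.p.*

*(II) $E\|\delta_\vartheta(Z_1)\|^2\le(1+2\epsilon)\,\omega/\sqrt e$, and moreover $\eta\le L/\sqrt p$ and $r^2\le2p^{3/4}$.*

Thus either the list contains an accurate estimate of the shared mean, or the zero estimator is already close to the oracle. Step 4 chooses between the two without losing the constant.

**Theorem 1.** *The proposed estimator satisfies*
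$$\sup_{\vartheta\in\Theta_m}\mathcal R(\tilde\theta,\vartheta)\le(1+o(1))\sqrt{\frac{p}{em}}.$$

The constant has a simple interpretation. Let $\lambda=m\tau^2r^4/p$. Step 1 turns a direction whose squared overlap with $\mu$ is $q$ into one whose squared overlap is about $\lambda e^q$. This recursion diverges exactly when $\lambda>1/e$. Below that level, reporting zero costs about $\tau r^2=\sqrt{\lambda p/m}$.

## 5. Computational lower bounds

Our first lower bound is unconditional.

**Theorem 2.** *If every entry of $\hat\theta$ is a polynomial in $Z$ of degree at most $p/\log^4m$, then*
$$\sup_{\vartheta\in\Theta_m}\mathcal R(\hat\theta,\vartheta)\ge(1-o(1))\sqrt{\frac{p}{em}}.$$

Degree $D$ is commonly used as a heuristic proxy for running time $e^D$, up to logarithmic factors in the exponent (Schramm and Wein, 2022). Under that reading, Theorems 1 and 2 and (3) describe an abrupt change. Extra time does not even improve the constant until it almost suffices for exhaustive search.

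To cover all efficient algorithms, we use the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3).

**Assumption 1.** Let $M$ and $p$ be polynomially related, with $K=o(\sqrt M)$ and $K'=o(\sqrt p)$. Consider an $M\times p$ matrix of independent fair bits, and the alternative in which a uniformly random $K\times K'$ submatrix is set to one. No randomized polynomial-time test distinguishes these with total error tending to zero.

**Theorem 3.** *Under Assumption 1, no randomized polynomial-time estimator satisfies*
$$\sup_{\vartheta\in\Theta_m}\mathcal R(\hat\theta,\vartheta)\le\frac{1}{\log^5m}\sqrt{\frac pm}\qquad\text{for all large }m.$$

Theorem 3 applies to EM run for polynomially many iterations from polynomially many efficiently computed starting values. Both lower bounds use $\eta=0$. By Fatou's lemma the regret is lower semicontinuous in $\eta$, so they also hold under the restriction $\eta>0$.

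## 6. Discussion

In the multi-tissue model, polynomial time raises the worst-case regret from about $p/m$ to about $\sqrt{p/m}$, subject to Assumption 1. Both distinctive features of the prior are needed for this. If the shared mean is known, the list $\{\mu\}$ attains (3). If there are no inactive tissues, the list containing only the sample mean does so. The difficult genes have a shared effect in a small, unknown set of tissues.

The lower bound with constant $e^{-1/2}$ is proved for polynomial estimators, and our estimator is not itself a polynomial. For general efficient algorithms, we match only the rate, conditionally and up to logarithms. The upper bound assumes known $\sigma$ and complete data, while the lower bounds carry over to models containing this case. The results are asymptotic, and we make no numerical claim for the few dozen tissues in GTEx.

## Supplementary Materials

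All estimators in Section 3 have moments bounded by powers of $m$. Exceptional events in w.o.p. statements therefore contribute negligibly to their risks. We assume throughout that $m$ is large.

### A. Two inequalities for Gaussian mixtures

**Lemma 1.** *Let $\varphi,\varphi'$ be the densities of $N(\mu,sI)$ and $N(\mu',s'I)$, with $s,s'\ge1$. Put $\rho=(s-s')/(s+s')$ and*
$$d=d(\varphi,\varphi')=-\log\int\sqrt{\varphi\varphi'}=\frac{\|\mu-\mu'\|^2}{4(s+s')}-\frac p4\log(1-\rho^2).\tag{4}$$
*Then $\int\sqrt{\varphi\varphi'}\exp\{\|\nabla\log(\varphi/\varphi')\|^2/128\}\le e^{-d/2}$.*

*Proof.* The density $e^d\sqrt{\varphi\varphi'}$ is that of $N(\bar\mu,\bar sI)$, where $\bar\mu=(s'\mu+s\mu')/(s+s')$ and $\bar s=2ss'/(s+s')\ge1$. At $z=\bar\mu+\sqrt{\bar s}\,x$,
$$\Big\|\nabla\log\frac{\varphi}{\varphi'}\Big\|^2=\Big\|\frac{2(\mu-\mu')}{s+s'}+\frac{2\rho x}{\sqrt{\bar s}}\Big\|^2\le\frac{4\|\mu-\mu'\|^2}{s+s'}+8\rho^2\|x\|^2.$$
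For standard normal $x$, we have $Ee^{\rho^2\|x\|^2/16}\le e^{p\rho^2/8}$. By (4), the normalized integral is at most $e^{d/2}$. ∎

The next lemma plays the role of the regret–Hellinger inequality of Jiang and Zhang (2009), without a dimension factor. Lee and Ma (2026) give dimension-free comparisons of other divergences for bounded location mixtures. We use the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

**Lemma 2.** *Let $f=\sum_{i=0}^1\tau_i\varphi_i$ and $f'=\sum_{j=0}^1\tau_j'\varphi_j'$ be mixtures of densities as in Lemma 1, and let $\psi=\log(f/f')$. Then*
$$\int\sqrt{ff'}\,\exp(L^{-9}\|\nabla\psi\|^2)\le1+1/m.$$

*Proof.* Put $\nu=\sqrt{ff'}$ and $\nu_{ij}=(\tau_i\varphi_i\tau_j'\varphi_j')^{1/2}$, so that $\nu_{ij}\le\nu\le\sum_{i,j}\nu_{ij}$. The vector $\nabla\psi$ is an average of the $\nabla\log(\varphi_i/\varphi_j')$ with weights $\nu_{ij}^2/\nu^2$. Jensen's inequality and Lemma 1 give
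$$\int\nu\, e^{\|\nabla\psi\|^2/128}\le4.\tag{5}$$

We claim that, for each $i,j$,
$$\int\nu_{ij}\|\nabla\psi\|^2\le4L^8\int\nu\psi^2+Cm^{-5}.\tag{6}$$
If $\int\nu_{ij}\le m^{-10}$, this follows from (5) and Cauchy–Schwarz. Otherwise $\tau_i,\tau_j'\ge m^{-20}$ and $d(\varphi_i,\varphi_j')\le10L$. Let $\bar E$ denote expectation under the normalized measure $\nu_{ij}$, which is $N(\bar\mu,\bar sI)$. Write
$$\psi=\log\frac{\tau_i\varphi_i}{\tau'_j\varphi'_j}+\log(1+e^{F_1})-\log(1+e^{F_2}),$$
where $e^{F_1}=\tau_{1-i}\varphi_{1-i}/(\tau_i\varphi_i)$, and $F_2$ is defined likewise from $f'$. Components of weight zero are omitted.

*Distant components.* Suppose $d(\varphi_0,\varphi_1)>200L$, and put $G=\log(1+e^{F_1})$. Then
$$(G^2+\|\nabla G\|^2)^2\le Ce^{F_1/2}(1+\|\nabla F_1\|^4),\qquad \varphi_ie^{F_1/2}\le m^{10}\sqrt{\varphi_0\varphi_1}.$$
Cauchy–Schwarz gives $\bar E|H|\le m^{10}(\int\varphi_iH^2)^{1/2}$ for any function $H$. Lemma 1 therefore yields $\bar E(G^2+\|\nabla G\|^2)\le Cm^{-35}$. The same argument applies to $F_2$. Delete any such terms from $\psi$, and call the remainder $\psi_0$.

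*Nearby components.* By (4) and $p\gg L$, every remaining component has variance $\bar s\{1+O(\sqrt{L/p})\}$ and mean within $O(\sqrt{L\bar s})$ of $\bar\mu$. In the coordinate $x=(z-\bar\mu)/\sqrt{\bar s}$, each log ratio in $\psi_0$ therefore has the form
$$F(x)=\text{const}+\langle l,x\rangle+\varrho\|x\|^2,\qquad \|l\|^2+p\varrho^2\le CL.$$

Take independent standard normal vectors $x,y$. In this coordinate, let $g(\phi)=\psi_0(x\cos\phi+y\sin\phi)$. For every real $\phi$,
$$Eg(\phi)^2=\bar E\psi_0^2,\qquad Eg'(\phi)^2=\bar s\,\bar E\|\nabla\psi_0\|^2.$$
Along this path, each $F$ is a trigonometric polynomial of degree two. Its nonconstant coefficients are $\langle l,x\rangle$, $\langle l,y\rangle$, $\varrho(\|x\|^2-\|y\|^2)/2$ and $\varrho\langle x,y\rangle$. W.o.p. they are all at most $L^2$ in modulus.

On that event, $|\mathrm{Im}\,F|\le1$ in the strip $|\mathrm{Im}\,\phi|\le cL^{-2}$. Hence $g$ is analytic there, with $|g'|\le CL^2$. The Fourier coefficient of $g'$ at frequency $N$ is then at most $CL^2e^{-c|N|/L^2}$. Splitting Parseval's identity at $|N|=L^4$ gives
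$$\int_0^{2\pi}g'^2\le L^8\int_0^{2\pi}g^2+m^{-10}.$$
The complementary event contributes negligibly, because $|g'|$ is at most a constant times the largest coefficient. Take expectations and restore the deleted terms to obtain (6).

*Conclusion.* We have $1-\int\nu=\int\nu\{\cosh(\psi/2)-1\}\ge\int\nu\psi^2/8$. Thus (6) implies
$$\int\nu\|\nabla\psi\|^2\le128L^8\Big(1-\int\nu\Big)+Cm^{-5}.$$
For $y\ge0$ and $M\ge1$, we have $e^y\le1+2y+e^{1-M}e^{My}$. Apply this with $y=L^{-9}\|\nabla\psi\|^2$ and $M=L^9/128$, and use (5). ∎

### B. Proof of Proposition 1

We use an exponential likelihood argument, as in Zhang (2006). The full parameter grid has at most $e^{CpL}$ points. For each grid point $\vartheta'$, equation (2) and Lemma 2 give
$$E\exp\Big[\tfrac12\{\ell(\vartheta')-\ell(\vartheta)\}+L^{-9}\|\delta_{\vartheta'}(Z)-\delta_\vartheta(Z)\|^2\Big]\le e.$$
Also $E\{P_{\vartheta'}(v\mid Z)/P_\vartheta(v\mid Z)\}\le1$, where $v$ is the true label vector. Let $\ell_c$ be the complete-data log likelihood. Markov's inequality and a union bound show that w.o.p., at every grid point,
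$$L^{-9}\|\delta_{\vartheta'}(Z)-\delta_\vartheta(Z)\|^2\le\tfrac12\{\ell(\vartheta)-\ell(\vartheta')\}+CpL,\tag{7}$$
$$\ell(\vartheta)-\ell(\vartheta')\le\ell_c(\vartheta)-\ell_c(\vartheta')+CpL.\tag{8}$$

Choose $\tau'=k/m$, round $\eta$ upward to $\eta'$, and let $\mu'$ be the rounded best member of $\mathcal M$. Replacing $\tau$ by $\tau'$ cannot decrease $\ell_c$. Replacing $\eta$ by $\eta'$ decreases it by at most $kpm^{-3}$. If $k>0$ and $\bar Z$ is the average of the active rows, replacing $\mu$ by $\mu'$ decreases it by at most
$$\frac{k}{2s}\|\bar Z-\mu'\|^2\le\frac ks\|\mu'-\mu\|^2+\frac ks\|\bar Z-\mu\|^2.$$
The last term is $\chi_p^2$ given $v$, and is at most $2p$ w.o.p. By (8) and the definition of $\hat\vartheta$,
$$\ell(\vartheta)-\ell(\hat\vartheta)\le C\{\Gamma(\mathcal M)+pL\}.$$
Now apply (7) at $\hat\vartheta$. ∎

### C. Analysis of Step 1

**Lemma 3.** *Fix $\epsilon\in(0,1)$. Suppose that*
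$$\eta\le L/\sqrt p,\qquad L^{3/4}\le r^2\le2p^{3/4},\qquad \tau\le L^{11}\omega,\qquad \tau r^2\ge(1+\epsilon)\omega/\sqrt e.$$
*Then w.o.p. some $u\in\mathcal U$ has $\langle u,\mu\rangle\ge L^{1/4}/2$.*

*Proof.* In this proof, $v$ denotes the labels in $B_0$, on which we condition. Let $N=|B_0|$, and let $k_0$ count its active rows. Since $\tau m\ge cm^{1/4}$, w.o.p. $k_0=(1+o(1))\tau m$ and
$$\lambda:=k_0^2r^4/(Np)\ge(1+\epsilon)/e.$$
Write $Z^0=v\mu^T+\Sigma^{1/2}W$, where $\Sigma=I+\eta\,\mathrm{diag}(v)$ and $W$ is standard Gaussian. Follow the branch on which each $\alpha_j$ is the grid point nearest to $a_j=\langle u_j,\mu\rangle$. Put
$$q_j=\sum_{i\le j}a_i^2,\qquad \Lambda_j=r^4\|P_jv\|^2/p.$$
All estimates below hold w.o.p., simultaneously for $j\le J$.

*Conditioning.* We use the conditioning method of Bolthausen (2014). Let $\psi_1,\psi_2,\dots$ be the Gram–Schmidt basis of $\Sigma^{1/2}h_1,\Sigma^{1/2}h_2,\dots$. Let $\Pi_j$ project onto the span of $\psi_1,\dots,\psi_j$, and $U_j$ onto the span of $u_1,\dots,u_j$.

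Reveal $W^T\psi_1,Wu_1,W^T\psi_2,Wu_2,\dots$ in this order. Each query is determined by earlier answers. After each answer, the block of $W$ orthogonal to the queries on both sides remains standard Gaussian. Adding independent noise in the directions already queried gives standard normal vectors $g_1',g_1,g_2',g_2,\dots$, each independent of its past, such that
$$U_{j-1}^\perp W^T\psi_j=U_{j-1}^\perp g_j',\qquad \Pi_j^\perp Wu_j=\Pi_j^\perp g_j.\tag{9}$$

*From tissues to SNPs.* Put $b_j=\langle\psi_j,v\rangle r^2/\sqrt{sp}$. By (9), $u_j$ is the normalization of
$$U_{j-1}^\perp\big(b_j\sqrt p\,\mu/r^2+g_j'\big).$$
We have $\|g_j'\|\le(1+o(1))\sqrt p$ and $|\langle g_j',U_{j-1}^\perp\mu\rangle|\le Lr\le m^{-c}\sqrt p$. Since $q_*=o(r^2)$, it follows that, whenever $q_{j-1}<q_*$,
$$|a_j|\ge\frac{(1-o(1))|b_j|-m^{-c}}{1+o(1)+|b_j|/r}.$$

Suppose $q_j<q_*$. This inequality forces $|b_i|<2\sqrt{q_*}$ for all $i\le j$, and hence $|b_i|\le(1+o(1))|a_i|+2m^{-c}$. Moreover,
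$$\frac{\|\Pi_jv\|}{\sqrt s}=\sup_{h\in\mathrm{range}(P_j)}\frac{\langle h,v\rangle}{\|\Sigma^{1/2}h\|}\ge\frac{\|P_jv\|}{\sqrt s}.$$
Thus $\Lambda_j\le s\sum_{i\le j}b_i^2$, and
$$q_j<q_*\quad\Longrightarrow\quad\Lambda_j\le(1+o(1))q_j+o(1).\tag{10}$$

*From SNPs to tissues.* Continue to assume $q_j<q_*$. Write $Wu_j=g_j+\zeta_j$, where $\zeta_j=\Pi_j(Wu_j-g_j)$. For $i\le j$, (9) gives $\langle\psi_i,Wu_j\rangle=\langle g_i',u_j\rangle$. Hence $\|\zeta_j\|\le3\sqrt{Jp}$.

Since $P_j^\perp\Sigma^{-1/2}\zeta_j=0$, we have $x_j=a_jv+g_j+\Delta_j$, where
$$\Delta_j=-a_jP_jv+(\Sigma^{1/2}-I)g_j-P_j\Sigma^{1/2}g_j+P_j^\perp(\Sigma^{1/2}-\Sigma^{-1/2})\zeta_j.$$
The four terms have norms at most $Cq_*\sqrt{\tau k_0}$, $2\eta\sqrt{k_0}$, $L^2$ and $3\eta\sqrt{Jp}$, respectively. The first bound uses (10) and $p/r^4=k_0^2/(\lambda N)$. The third uses the independence of $g_j$ and $P_j$. Consequently $\|\Delta_j\|\le m^{-c}\sqrt{k_0}$.

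Let $q=\sum_{i\le j}\alpha_i^2=q_j+o(1)$. After decreasing $c$,
$$\sum_{i\le j}\alpha_ix_i=(q+o(1))v+\sum_{i\le j}\alpha_ig_i+\Delta,\qquad\|\Delta\|\le m^{-c}\sqrt{k_0}.$$
The function $\chi$ has supremum and Lipschitz constant $e^{4q_*}=m^{o(1)}$, and $\log\chi$ is 1-Lipschitz. For $q\le q_*+1$,
$$E\chi(N(q,q))=(1-o(1))e^{3q/2},\qquad E\chi(N(0,q))^2\le e^{2q}.$$

Apply Hoeffding's inequality for each fixed grid vector $(\alpha_i)$, and take a union bound over the $m^{o(1)}$ choices. The error $\Delta$ changes $\langle h_{j+1},v\rangle$ by $o(k_0)$ and $\|h_{j+1}\|$ by $o(\sqrt N)$. The active rows contribute at most $k_0e^{8q_*}=o(N)$ to $\|h_{j+1}\|^2$. Therefore
$$\langle h_{j+1},v\rangle\ge(1-o(1))k_0e^{3q/2},\qquad\|h_{j+1}\|^2\le(1+o(1))Ne^{2q}.$$
This proves
$$q_j<q_*\quad\Longrightarrow\quad\Lambda_{j+1}\ge(1-o(1))\lambda e^{q_j}.\tag{11}$$
It also holds for $j=0$, because $\Lambda_1=\lambda$.

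*Iteration.* We have $\lambda e^q\ge\max\{1/e,(1+\epsilon)q\}$. While $q_j<q_*$, (10) and (11) give $\Lambda_{j+1}>\Lambda_j$, so the branch continues. They also give
$$q_{j+1}\ge\min\big[q_*,\ \max\{1/3,(1+\epsilon/2)q_j\}\big].$$
Hence $q_j\ge q_*$ for some $j=O(\epsilon^{-1}\log L)<J$. Consider the first such $j$. If $|a_j|>L$, one of $\pm u_j$ suffices. Otherwise the normalization of $\sum_{i\le j}\alpha_iu_i$ has overlap at least $\sqrt{q_*}-o(1)$ with $\mu$. ∎

### D. Proof of Proposition 2

Put $R=r^2/s$. We use the following consequence of Gaussian tails.

**(S)** Suppose that, given the labels, a unit vector $u$ is independent of a collection of rows and $\langle u,\mu\rangle\ge3L\sqrt s$. Then w.o.p. the scores $\langle u,Z_t\rangle$ exceed $L$ exactly on the active rows of that collection.

*Case 1: $R\ge p^{3/4}$.* If $k=0$, then $\Gamma=0$. Otherwise take an active row $Z_t$. W.o.p. $\langle Z_t,\mu\rangle\ge r^2/2$ and $L<\|Z_t\|\le r+2\sqrt{sp}$. Its direction thus satisfies (S) for the other rows. List (b) contains the average of all active rows, so $\Gamma\le2p$.

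*Case 2: $\tau\ge L^{11}\omega$.* Given the labels, the candidate $k^{-1}\sum_tZ_t$ is Gaussian with mean $\mu$ and coordinate variance at most $ms/k^2$. Hence w.o.p. $\Gamma\le2pm/k\le4\sqrt{pm}/L^{11}$.

*Case 3: $R<p^{3/4}$ and $\tau R\le\omega/L^{11}$.* W.o.p. $k\le2\tau m+L^2$. The zero candidate gives $\Gamma\le2\sqrt{pm}/L^{11}+L^2p^{3/4}$.

Each of these cases gives (I). From now on, assume
$$R<p^{3/4},\qquad \tau<L^{11}\omega,\qquad \tau R>\omega/L^{11}.\tag{12}$$
Then $\tau m\ge m^{1/4}/L^{11}$, so the active count in each batch concentrates.

*Case 4: $p\eta^2\ge\sqrt L$, or the hypotheses of Lemma 3 hold.* There is a threshold rule on $B_1$ that selects an active row with probability at least $1/2$, and an inactive row with probability at most $\pi=e^{-c\sqrt L}$:

- Under Lemma 3, threshold $\langle u,Z_t\rangle$ at $\langle u,\mu\rangle$.
- If $p\eta^2\ge\sqrt L$, threshold the squared norm on a half of dimension $p'$ at $s(p'-1)$. For active rows, this squared norm stochastically dominates $s\chi^2_{p'}$, whose median exceeds the threshold. For inactive rows, use the chi-square tail bound and $s(p'-1)\ge p'(1+\eta/2)$.

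W.o.p. the selected set has at least $\tau m/(4L)$ active rows and at most $3\pi m/L$ rows in all. In (c) or (d), take $j$ to be its size and $j'$ its active count. In (c), also take $g$ nearest to $\langle u,\mu\rangle$.

Given the labels, the coordinates being averaged are independent of those used for selection. Apart from rounding, the error of the resulting candidate $\mu'$ is therefore conditionally centered Gaussian on $u^\perp$, or on each half. Its coordinate variance is at most
$$\varsigma^2=\frac{48s\pi L}{m\tau^2}\le\frac{sR^2}{L^4p},$$
where the inequality follows from (12). Hence w.o.p.
$$\|\mu'-\mu\|^2\le2p\varsigma^2,\qquad|\langle\mu'-\mu,\mu\rangle|\le3Lr\varsigma\le r^2/2.$$

If $R\le L^3$, then $\Gamma\le C\pi Lp/\tau\le C\pi L^{15}\sqrt{pm}$, which gives (I). If $R>L^3$, then
$$\frac{\langle\mu',\mu\rangle}{\|\mu'\|}\ge\frac{\sqrt s/2}{R^{-1/2}+2L^{-2}}\ge3L\sqrt s.$$
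By (S), list (e) contains the average of the active rows of $B_2$. Thus $\Gamma\le CpL$, and (I) holds again.

*Case 5: all remaining parameters.* Here $p\eta^2<\sqrt L$, so $\eta\le L/\sqrt p$ and $r^2\le2p^{3/4}$. Put $V=E\|\delta_\vartheta(Z_1)\|^2$.

Suppose first that $r^2<L^{3/4}$. The function $\varphi_1^2/\varphi_0$ has integral $(1-\eta^2)^{-p/2}e^{r^2/(1-\eta)}$. After normalization it is the density of $N(2\mu/(1-\eta),\,sI/(1-\eta))$. Consequently,
$$V\le\frac{\tau^2}{1-\tau}\int\frac{\varphi_1^2}{\varphi_0}\|\mu+\eta z\|^2\,dz\le C\tau^2(r^2+p\eta^2)e^{2(r^2+p\eta^2)}=o(\omega).$$

Suppose next that $r^2\ge L^{3/4}$. Since Lemma 3 does not apply, $\tau r^2<(1+\epsilon)\omega/\sqrt e$. The Bayes risk is at least $\tau p\eta/s$, its value when the labels are known. Therefore
$$V\le\tau(r^2+p\eta)-\tau p\eta/s\le\tau(r^2+p\eta^2)\le(1+L^{-1/4})\tau r^2.$$
In both situations (II) holds. ∎

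### E. Proof of Theorem 1

Fix $\epsilon\in(0,1)$. Let $\delta=\delta_\vartheta(Z)$, and let $\mathcal F$ be the event $\|Z\|^2>mp(1+L^{-3})$.

Under (I), Proposition 1 gives $E\|\hat\theta-\delta\|^2=O(\sqrt{pm}/L)$. Under (II), w.o.p. $\|Z\|\le\sqrt m\,r+\sqrt s(\sqrt{mp}+L)$, so $\mathcal F$ fails. In either case, $\mathcal F$ contributes $o(\omega)$ to the regret.

If $\tau\min(\eta,1)^2>L^{-2}$, then $\mathcal F$ holds w.o.p., because $\|Z\|^2$ stochastically dominates $\chi^2_{(m-k)p}+s\chi^2_{kp}$ given the labels. It remains to bound the regret of $\check\theta$ when
$$\tau\min(\eta,1)^2\le L^{-2}.\tag{13}$$

*Cost of the added noise.* Put $\xi=(\mu+\eta z)/s=\nabla\log(\varphi_1/\varphi_0)$. The posterior covariance of one row is
$$S(z)=w\frac\eta sI+w(1-w)\xi\xi^T.$$
Since $w^2(1-w)^2f_\vartheta\le\sqrt{\varphi_0\varphi_1}$, Lemma 1 and (13) imply
$$E\|S\|_{\mathrm{op}}^2\le C,\qquad E\|S\|^2\le C(pL^{-2}+1).\tag{14}$$
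By rescaling, these bounds hold at every noise variance in $[1,2]$.

In Gaussian noise, the derivative of the Bayes risk with respect to the noise precision is $-E\|S\|^2$ (Payaró and Palomar, 2009). Let $\delta^+=E(\theta\mid Z^+)=E(\delta\mid Z^+)$. Then $E\|\delta-\delta^+\|^2$ is the difference of the two Bayes risks, so
$$E\|\delta-\delta^+\|^2\le Cm\gamma^2(pL^{-2}+1)=o(\sqrt{pm}).\tag{15}$$

*Cost of selection.* Let $T=\langle A,Z^--\delta^+\rangle/\|A\|$, with $T=0$ if $A=0$. The noise $Z^--\theta$ is independent of $(\theta,Z^+)$, and the rows of $\theta$ are independent given $Z^+$. By (14),
$$ET^2\le1+\gamma^{-2}+E\max_t\|\mathrm{Cov}(\theta_t\mid Z_t^+)\|_{\mathrm{op}}\le1+\gamma^{-2}+C\sqrt m=o(\sqrt{pm}).$$
Replacing $Z^-$ by $\delta^++TA/\|A\|$ does not change the choice between $0$ and $A$. Hence
$$\|\check\theta-\delta^+\|\le\min\{\|\delta^+\|,\|A-\delta^+\|\}+2|T|.\tag{16}$$

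The matrix $Z^+/\sqrt{1+\gamma^2}$ follows (1) with parameter $(\tau,\mu/\sqrt{1+\gamma^2},\eta/(1+\gamma^2))\in\Theta_m$. Propositions 1 and 2, applied to this parameter, show that
$$E\|A-\delta^+\|^2=o(\sqrt{pm})\quad\text{or}\quad E\|\delta^+\|^2\le(1+\gamma^2)(1+2\epsilon)\sqrt{pm/e}.$$
By (15), (16) and Minkowski's inequality, $\mathcal R(\check\theta,\vartheta)\le(1+2\epsilon+o(1))\omega/\sqrt e$. The estimator does not depend on $\epsilon$, so the theorem follows. ∎

### F. Proof of Theorem 2

Fix $\lambda\in(0,1/e)$ and let $D=\lfloor p/L^4\rfloor$. Set
$$\eta=0,\qquad\rho=L^{-1/4},\qquad a^2=L^{7/4}/p,\qquad\tau=\sqrt\lambda\,\omega/L^{3/2}.$$
Draw the coordinates of $\mu$ independently, equal to $0$ with probability $1-\rho$ and to each of $\pm a$ with probability $\rho/2$. Then $Z=\theta+W$, with $\theta=v\mu^T$ and $W$ standard Gaussian.

Given $\mu$, choosing the nearer of $0$ and $\mu$ has risk at most $r^2e^{-r^2/8}$. Since $r^2\ge L^{3/2}/2$ w.o.p., the average oracle risk is $o(\omega)$. Also $p\,E\theta_{11}^2=p\tau\rho a^2=\sqrt\lambda\,\omega$. By symmetry, it suffices to prove that every polynomial $f$ of degree at most $D$ satisfies
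$$E\{f(Z)-\theta_{11}\}^2\ge(1-o(1))\tau\rho a^2.\tag{17}$$

*A dual certificate.* We adapt the construction of Sohn and Wein (2025). View $\alpha\in\mathbb N^{m\times p}$ as a bipartite multigraph on rows and columns. Let $\alpha^+$ be $\alpha$ with one extra edge $(1,1)$. Write $i(\alpha)$ and $j(\alpha)$ for the numbers of rows and columns that $\alpha^+$ touches.

Let $\mathcal E_\alpha$ be the event that $v$ and $\mu$ vanish on all those rows and columns. With $H_\alpha$ the monic product Hermite polynomial, define
$$U=\sum_{|\alpha|\le D,\ \alpha^+\text{ connected}}\frac{E(\theta_{11}\theta^\alpha)}{\alpha!}\,H_\alpha(W)\,\frac{\mathbf 1_{\mathcal E_\alpha}}{P(\mathcal E_\alpha)}.$$
For a multi-index $\beta$ with $|\beta|\le D$, the expansion $H_\beta(Z)=\sum_{\alpha\le\beta}\binom\beta\alpha\theta^{\beta-\alpha}H_\alpha(W)$ gives
$$E\{UH_\beta(Z)\}=\sum_{\alpha\le\beta,\ \alpha^+\text{ connected}}\binom\beta\alpha E(\theta_{11}\theta^\alpha)\,E(\theta^{\beta-\alpha}\mid\mathcal E_\alpha).$$

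A term vanishes unless $\beta-\alpha$ avoids the vertices of $\alpha^+$. In that case $\alpha^+$ is exactly the component of $\beta^+$ containing $(1,1)$. By independence, this single term equals $E(\theta_{11}\theta^\beta)=E\{\theta_{11}H_\beta(Z)\}$. Thus $E(Uf)=E(\theta_{11}f)$, and
$$E(f-\theta_{11})^2\ge E\theta_{11}^2-EU^2.\tag{18}$$

The moment $E(\theta_{11}\theta^\alpha)$ is zero unless every column degree of $\alpha^+$ is even. If they are all even, it equals $\tau^{i(\alpha)}\rho^{j(\alpha)}a^{|\alpha|+1}$. Put $x=\tau^2/(1-\tau)$ and $y=\rho^2/(1-\rho)$. Hermite orthogonality gives
$$EU^2\le\sum_\alpha\frac{x^{i(\alpha)}y^{j(\alpha)}a^{2(|\alpha|+1)}}{\alpha!}.\tag{19}$$
The sum is over $|\alpha|\le D$ such that $\alpha^+$ is connected and has no column of degree one.

*Reduction to trees.* For each such $\alpha$, choose a spanning tree of $\alpha^+$ containing $(1,1)$, and root it at row 1. Remove all column leaves except column 1, and call the result $\mathcal T$. It contains all $i\le D+1$ rows of $\alpha^+$ and at most $i$ columns. Write $\alpha^+=\mathcal T+\alpha'$, so that $\alpha!\ge\alpha'!$.

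Fix $\mathcal T$ and sum over $\alpha'$. Each column of $\mathcal T$ contributes a factor at most $e^{a^2i}$. Every other column has degree zero or at least two, and contributes at most
$$1+y(e^{a^2i}-1-a^2i)\le e^{ya^4i^2}.$$
The product is at most $\exp\{i(D+1)(a^2+pya^4)\}\le e^{Ci/L}$. Thus (19) is bounded by the total weight of the trees $\mathcal T$, with weight $x'=xe^{C/L}$ per row, $y$ per column and $a^2$ per edge.

*Counting trees.* Consider trees hanging below a given row, of depth at most $2h$, in which every column has a child. Excluding the weight of that row, their total weight is at most $F_h$, where
$$F_0=1,\qquad F_{h+1}=\exp\big\{pya^2(e^{mx'a^2F_h}-1)\big\}.$$
Our choices give $mx'a^2\to0$ and $pya^4mx'\to\lambda$. If $F_h\le e$, then $F_{h+1}\le\exp\{(1+o(1))\lambda e\}\le e$. Hence $F_h\le e$ for all $h$.

Treating column 1 separately, we conclude that
$$EU^2\le x'e\cdot ya^2e^{mx'a^2e}=O(\tau^2\rho^2a^2).$$
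With (18), this proves (17). Letting $\lambda\uparrow1/e$ completes the proof. ∎

*Remark.* The bound does not come from approximating the oracle by a polynomial. Let $j=\lceil L\rceil$ and $P(y)=\sum_{i\ge j}\binom{2j-1}{i}y^i(1-y)^{2j-1-i}$. Then $P(y)+P(1-y)=1$ and $|P(y)|\le\{4|y|(1+|y|)\}^j$. If $\mu$ is known and $r^2\asymp L^{3/2}$, the rule $\mu P(\langle\mu,Z_t\rangle/r^2)$ has degree $O(L)$ and risk at most $r^2(Cj/r^2)^j=o(\omega)$.

### G. Proof of Theorem 3

Suppose such an estimator exists. Take an instance of Assumption 1 with
$$M=\lceil mL\rceil,\qquad K=\lfloor\sqrt M/L\rfloor,\qquad K'=\lfloor\sqrt p/L\rfloor,$$
and keep its first $m$ rows. For an urn with $M$ balls of two colors, $m$ draws with and without replacement differ by $O(m/M)$ in total variation (Diaconis and Freedman, 1980). The planted row indicators are therefore within $o(1)$ of independent $\mathrm{Bernoulli}(\tau)$ variables, where $\tau=K/M$.

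We convert bits to Gaussian variables, following the idea of Ma and Wu (2015). Let $\phi$ be the standard normal density, and let $g$ be the density of $N(1/L,1)$ conditioned to be at most $L/3$. Then $g\le2\phi$. Replace each one by a draw from $g$, and each zero by a draw from $2\phi-g$. Rejection sampling does this in polynomial time with negligible failure probability. A fair bit becomes $N(0,1)$, and a planted bit becomes $N(1/L,1)$ up to total variation $e^{-cL^2}$.

Call the resulting matrix $G$. Draw an independent standard Gaussian matrix $W'$, and put
$$Z=(G+W')/\sqrt2,\qquad Z'=(G-W')/\sqrt2.$$
Reject the null hypothesis when $\langle\hat\theta(Z),Z'\rangle>L\|\hat\theta(Z)\|$. Under the null, $Z'$ is independent standard Gaussian noise, so the rejection probability tends to zero.

Under the alternative, condition on the planted columns. Up to total variation $o(1)$, the matrices $Z$ and $Z'$ are conditionally independent observations of $\theta=v\mu^T$ from (1). Here $\eta=0$, $r^2=K'/(2L^2)$, and
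$$\tau r^2=(1+o(1))\frac{\omega}{2L^{9/2}}.$$
The oracle risk is at most $r^2e^{-r^2/8}$. The assumed regret bound therefore gives $E\|\hat\theta-\theta\|^2=o(m\tau r^2)$.

Since $m\tau\to\infty$, we also have $\|\theta\|^2=(1+o_P(1))m\tau r^2$. It follows that
$$\frac{\langle\hat\theta,Z'\rangle}{\|\hat\theta\|}=(1+o_P(1))\sqrt{m\tau r^2}+O_P(1).$$
This exceeds $L$ with probability tending to one, contradicting Assumption 1. ∎

## References

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* **325** 333–366.

Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. arXiv:2005.08099.

Chakraborty, A. and Xue, F. (2026). Empirical Bayes data integration for multi-response regression. arXiv:2602.13538.

Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

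Deshpande, Y. and Montanari, A. (2015). Finding hidden cliques of size $\sqrt{N/e}$ in nearly linear time. *Found. Comput. Math.* **15** 1069–1128.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* **8** 745–764.

Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. *COLT*, PMLR **247** 1646–1712.

Flutre, T., Wen, X., Pritchard, J. and Stephens, M. (2013). A statistical framework for joint eQTL analysis in multiple tissues. *PLoS Genet.* **9** e1003486.

Hajek, B., Wu, Y. and Xu, J. (2018). Submatrix localization via message passing. *J. Mach. Learn. Res.* **18**.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

Lee, J. and Ma, C. (2026). Dimension-free comparison inequalities between $f$-divergences for Gaussian location mixtures. arXiv:2610.25070.

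Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025). Data fission: splitting a single data point. *J. Amer. Statist. Assoc.* **120**.

Li, G., Shabalin, A. A., Rusyn, I., Wright, F. A. and Nobel, A. B. (2018). An empirical Bayes approach for multiple tissue eQTL analysis. *Biostatistics* **19** 391–406.

Ma, Z. and Wu, Y. (2015). Computational barriers in minimax submatrix detection. *Ann. Statist.* **43** 1089–1116.

Payaró, M. and Palomar, D. P. (2009). Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. *IEEE Trans. Inform. Theory* **55** 3613–3628.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206** 167–241.

Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

Saha, S. and Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.* **48** 738–762.

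Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50** 1833–1858.

Sohn, Y. and Wein, A. S. (2025). Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Soloff, J. A., Guntuboyina, A. and Sen, B. (2021). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466.

Weinberger, N. and Bresler, G. (2021). The EM algorithm is adaptively-optimal for unbalanced symmetric Gaussian mixtures. arXiv:2103.15653.

Wu, Y. and Zhou, H. H. (2019). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935.

Xue, F. and Li, H. (2022). An empirical Bayes regression for multi-tissue eQTL data analysis. arXiv:2211.13889.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.* **34** 2180–2210.
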